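# Memory and Communication Costs of Estimating Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the best linear predictor in $d$ dimensions can be estimated from $o(d)$ samples, too few to learn the predictor. We ask how much memory this takes, for Gaussian data with an unknown well-conditioned covariance. The accuracy and the condition number determine an explicit integer $k$. We show that one-pass algorithms with $m\le d$ bits of memory need $\Omega((d^2/m)^{1-1/k})$ samples, and we match this bound up to logarithmic factors throughout the sublinear-sample regime. In particular, the memory needed to work with $O(d)$ samples is $\tilde\Theta(d^{1-1/(k-1)})$, whereas $O(\log d)$ bits suffice for isotropic features. The lower bound extends to sequentially interactive protocols under communication or local privacy constraints. It also applies to estimating one regression coefficient and to testing conditional independence.

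## 1 Introduction

### 1.1 Background

Before paying to fit a model, one would like to know how well it will predict. Kong and Valiant [KV18] call this task *estimating learnability*, and show that for linear regression it takes fewer samples than learning. With isotropic features, $O(\sqrt d)$ samples suffice; see also [Dic14]. With an unknown covariance of constant condition number, they prove upper and lower bounds of the form $d^{1-\Theta(1/\log(1/\epsilon))}$ for accuracy $\epsilon$.

Their estimators manipulate vectors as large as the predictor itself. This leaves open whether evaluation is also cheaper than learning in space. Can an algorithm with far less memory than the predictor occupies estimate its error, without using more data than learning would? We determine the tradeoff between the two resources, up to logarithmic factors, whenever the number of samples is at most $d$.

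**Computational Models.** In a *sequential protocol*, each of $n$ players holds one sample. The players speak once, in order. Player $t$ broadcasts a message $Z_t$ that may depend on its sample, on all earlier messages, and on public and private randomness. The output is computed from the transcript.

An *$m$-bit protocol* has $Z_t\in\{0,1\}^m$, with $m\ge1$. In an *$\alpha$-private protocol*, with $0<\alpha\le1$, messages have any length. However, for every history, changing a player's sample changes the probability of any set of messages by a factor of at most $e^\alpha$.

A *one-pass streaming algorithm* with memory $m$ keeps $m$ bits between consecutive samples. Taking $Z_t$ to be its state after sample $t$ turns it into an $m$-bit protocol. Lower bounds for $m$-bit protocols therefore apply to it.

### 1.2 Our Contributions

A sample is $w=(y,x)\sim N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. The goal is to estimate
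$$\sigma^2=\min_\beta \mathbf E\,(y-\langle\beta,x\rangle)^2$$
to relative error $\epsilon$. We treat $\kappa>1$ and $\epsilon$ as constants. With $T_k$ the Chebyshev polynomial of degree $k$, put
$$\eta_k=1\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Suppose that $\eta_{k+1}<\epsilon<\eta_k$ for some $k\ge2$. For $\kappa\ge2$ and small $\epsilon$, this gives $k=\Theta(\sqrt\kappa\log(1/\epsilon))$. We prove the following.

1. **A tight sample–memory tradeoff.** For $d^{1-1/(k-1)}\log d\lesssim m\le d$, the sample complexity is $\tilde\Theta((d^2/m)^{1-1/k})$, both for streaming algorithms and for $m$-bit protocols. If $m=o(d^{1-1/(k-1)})$, then $\omega(d)$ samples are necessary. For example, with $\kappa=3$ and $\epsilon=1\%$, working with $O(d)$ samples takes $\tilde\Theta(d^{2/3})$ bits.

2. **Nearly quadratic communication and privacy costs.** The least total communication $nm$ is $d^{2-\Theta(1/k)}$. For constant $\alpha$, so is the sample complexity of $\alpha$-private protocols. For comparison, $\tilde O(d^2)$ bits suffice to learn the entire predictor to constant accuracy.

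3. **Other functionals.** The same lower bounds hold for estimating one regression coefficient and for Gaussian conditional independence testing. Both the upper and the lower bounds hold for $e_1^\top f(\Sigma)e_1$, for every continuous $f$, with $k$ the approximate degree of $f$.

| Constraint | Lower bound on $n$ | Upper bound on $n$ |
|---|---|---|
| None | $\Omega(d^{1-1/k})$ | $O(d^{1-1/k})$ |
| Memory or messages, $d^{1-1/(k-1)}\le m\le d$ | $\Omega((d^2/m)^{1-1/k})$ | $\tilde O((d^2/m)^{1-1/k})$ |
| Memory, smaller $m$ | $\Omega((d^2/m)^{1-1/k})$ | $\tilde O((d/m)^{k-1})$ |
| Messages, smaller $m$ | $\Omega((d^2/m)^{1-1/k})$ | $\tilde O(d^{2-1/(k-1)}/m)$ |
| $\alpha$-privacy | $\Omega(d^{2-2/k}/\alpha^2)$ | $\tilde O(d^{2-1/(k-1)}/\alpha^2)$ |

*Table 1: Sample complexity when $\eta_{k+1}<\epsilon<\eta_k$. The upper bounds assume $m\ge C\log d$. For $k\ge3$, the last three rows leave gaps that we do not close.*

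### 1.3 Overview of our Approach

**Algorithms.** We have $1/\sigma^2=e_1^\top\Sigma^{-1}e_1$. As in [KV18], we replace the inverse by a polynomial, which reduces the problem to the moments $e_1^\top\Sigma^je_1$ for $j\le k$. We estimate these by power iteration on fresh samples, hashing each iterate into few buckets. The iterates are inaccurate as vectors. They are nonetheless unbiased, and their variance in any fixed direction is small.

**Lower Bounds.** We split the coordinates into $k+1$ blocks and correlate consecutive blocks through hidden rotations $U_1,\dots,U_k$. The value of $\sigma^2$ is then determined by one entry of $U_k\cdots U_1$. Both hypotheses contain strong correlations, so comparing each with pure noise does not give the bound we want.

We instead move continuously from one hypothesis to the other and differentiate the acceptance probability. After conditioning on the path that one vector takes through the rotations, each $U_j$ is still uniform on the orthogonal complement. Integrating by parts over this randomness gains a factor of order $1/d$ for each of $U_2,\dots,U_k$. What remains is a derivative of order $k$ in the covariance, whose indices are contracted along a chain.

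We bound this derivative by a tensor-valued martingale. Each of the $k$ links is differentiated through some sample, which contributes a factor $n$ to the variance. Adjacent links share an index. When they use different samples, the message about the earlier sample must carry that index, and an $m$-bit message contributes a factor $m$ rather than $d$. The squared advantage is therefore about $n^km^{k-1}/d^{2k-2}$.

### 1.4 Related Work

**Estimating Learnability.** The closest work is [KV18], from which we take the reduction to moments. Verzelen and Gassiat [VG18] also show that an unknown covariance makes the explained variance much harder to estimate. These papers do not constrain memory or communication. Their normalizations differ somewhat from ours, which makes the exact exponent explicit.

**Inference under Information Constraints.** There are many lower bounds for learning a high-dimensional parameter with limited communication or memory [ZDJW13, SD15, BGMNW16, SSV19]. They do not apply to a scalar that can be estimated without learning the parameter. For Gaussian mean testing with public randomness, the rate $d/\sqrt m$ appears in [ACT20, SVZ23]; our bound has this form at $k=2$. Other work treats correlation detection [DS18], a general branching-program framework for one-pass testing [MST27], and streaming estimation of discrete entropy [Ent26]. We know of no earlier memory-dependent lower bound for estimating learnability with unknown covariance.

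**Techniques.** Diakonikolas, Gouleakis, Kane and Rao [DGKR19] analyze streaming uniformity testers one sample at a time. They use the fact that a vector of conditional means given $m$ bits has expected squared norm $O(m)$. Barnes, Han and Özgür [BHÖ20] use a related inequality for Fisher information. Sections 4.2 and 4.3 develop tensor versions of these arguments.

The exponent $1-1/k$ also occurs in the query complexity of Forrelation [AA15, Tal20, BS21, SSW21], where Bansal and Sinha use interpolation and Gaussian integration by parts. Zhao et al. [Z+26] obtain classical memory lower bounds from Forrelation for streams of sparse data. Montanaro and Shao [MS24] use tridiagonal matrices to turn approximate degree into query lower bounds for matrix functions, and Lemma 12 is a version of that construction.

### 1.5 Organization

Section 2 fixes notation. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats other functionals, and Section 6 lists open questions.

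## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_{\rm op}$ for the operator norm. Constants may depend on $\kappa$, $\epsilon$ and $k$, but not on $d,m,n,\alpha$. The notation $\tilde O$ also hides powers of $\log d$ and $\log(1/\alpha)$. Throughout, $k\ge2$ and $d$ is sufficiently large.

Let $\mathcal S_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$. The label $y$ is the first coordinate of $w$, so the Schur complement formula gives $\sigma^2=1/(e_1^\top\Sigma^{-1}e_1)$.

**Definition 1 (Estimating Learnability).** An algorithm *$\epsilon$-estimates learnability* if, for every $\Sigma\in\mathcal S_\kappa$, given i.i.d. samples from $N(0,\Sigma)$, it outputs $\hat\sigma^2$ with $|\hat\sigma^2-\sigma^2|\le\epsilon\sigma^2$ with probability at least $2/3$.

**Fact 2.** There is a polynomial $p_k$ of degree $k-1$ with $|1-\lambda p_k(\lambda)|\le\eta_k$ on $[1/\kappa,1]$. Moreover, this interval contains points $\lambda_0<\dots<\lambda_k$ with $1-\lambda_ip_k(\lambda_i)=(-1)^i\eta_k$.

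To see this, set $1-\lambda p_k(\lambda)=\eta_kT_k\big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\big)$ and use the extrema of $T_k$ on $[-1,1]$.

**Sketches.** Let $s\le d$ be a power of two. A *CountSketch* matrix $R\in\mathbb R^{s\times d}$ [CCF02] has one entry $\pm1$ in each column. The rows containing these entries are uniform and pairwise independent. Independently, the signs are uniform and 4-wise independent. Such a matrix can be stored in $O(\log d)$ bits. It satisfies the standard identities
$$\mathbf E[R^\top R]=I,\qquad \mathbf{Var}\langle u,R^\top Rg\rangle\le \frac{2\|u\|^2\|g\|^2}{s},\qquad \mathbf E\|R^\top Rg\|^2\le\frac{3d}{s}\|g\|^2. \tag{1}$$
The third follows from the first two by summing over a basis of vectors $u$.

## 3 Memory and Communication Efficient Estimation

We first analyze one estimator for the moments $\mu_j=e_1^\top\Sigma^je_1$, and then implement it in each model.

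### 3.1 Estimating Moments via Sketched Power Iteration

> **Algorithm** Sketched-Moments$(k,s,q,N)$
>
> Input: samples $w=(y,x)$, powers of two $q\le s\le d$, and a batch size $N\le d$.
>
> Output: estimates $\hat\mu_1,\dots,\hat\mu_k$.
>
> Set $v_0=e_1$. For $j=1,\dots,k$:
> 1. Let $\hat\mu_j$ be the average of $y\langle w,v_{j-1}\rangle$ over $N$ fresh samples. If $j=k$, stop.
> 2. Draw a fresh CountSketch $R_j\in\mathbb R^{s\times d}$ and split its rows into groups of size $q$.
> 3. For each group, average the corresponding $q$ coordinates of $R_jw\,\langle w,v_{j-1}\rangle$ over $N$ fresh samples. Collect the averages in $g_j\in\mathbb R^s$.
> 4. Set $v_j=R_j^\top g_j$, represented by the pair $(R_j,g_j)$.

**Theorem 3.** Sketched-Moments uses at most $2kNs/q$ samples. If $\Sigma\preceq I$, then for all $j\le k$,
$$\mathbf E[\hat\mu_j]=\mu_j,\qquad \mathbf{Var}[\hat\mu_j]\le\frac{(k+1)\Gamma^{k-1}}{N},\qquad\text{where }\Gamma=\frac{9d^2}{sN}.$$

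*Proof.* The sample count is immediate. For all vectors $a,v$,
$$\mathbf{Var}[\langle a,w\rangle\langle w,v\rangle]=(a^\top\Sigma a)(v^\top\Sigma v)+(a^\top\Sigma v)^2\le2\|a\|^2\|v\|^2.$$

Condition on $v=v_{j-1}$. Write $R=R_j$ and $g_j=R\Sigma v+\zeta$. Given $R$, the noise $\zeta$ is centered. Different groups use independent samples, and the rows of $R$ have disjoint supports. Hence, for every $z\in\mathbb R^s$,
$$\mathbf{Var}[\langle z,\zeta\rangle\mid R,v]\le2\|R^\top z\|^2\|v\|^2/N.$$
Take $z=Ru$ for a unit vector $u$ and apply (1). We get $\mathbf E[v_j\mid v]=\Sigma v$ and
$$\mathbf{Var}[\langle u,v_j\rangle\mid v]\le\Big(\frac2s+\frac{6d}{sN}\Big)\|v\|^2\le\frac{8d}{sN}\|v\|^2. \tag{2}$$
Summing over a basis gives $\mathbf E[\|v_j\|^2\mid v]\le\Gamma\|v\|^2$, and so $\mathbf E\|v_j\|^2\le\Gamma^j$.

The sequence $\langle\Sigma^{j-i}e_1,v_i\rangle$ for $i=0,\dots,j-1$, followed by $\hat\mu_j$, is a martingale starting at $\mu_j$. By (2), its $i$-th increment has variance at most $\Gamma^i/d$ for $i<j$. The last increment has variance at most $2\Gamma^{j-1}/N$. Adding these bounds and using $N\le d$ proves the theorem. ∎

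**Claim 4.** Let $\epsilon>\eta_{k+1}$. Averaging $L=O(1+\Gamma^{k-1}/N)$ independent runs suffices to estimate $\sigma^2$ to relative error $\epsilon$ with probability $9/10$. This remains true if each $\hat\mu_j$ is perturbed by $o(1)$.

*Proof.* Put $\eta=\eta_{k+1}$ and $Q=e_1^\top p_{k+1}(\Sigma)e_1$. By Fact 2, $\sigma^2Q\in[1-\eta,1+\eta]$. So $(1-\eta^2)/Q$ is within relative error $\eta$ of $\sigma^2$. Also, $Q\ge1-\eta$, and $Q$ is a fixed affine function of $\mu_1,\dots,\mu_k$. Since $\epsilon>\eta$, a small constant additive error in each moment suffices. Theorem 3 and Chebyshev's inequality provide this. ∎

### 3.2 Memory Efficient Estimation

**Theorem 5.** Let $\epsilon>\eta_{k+1}$ and let $q\le d$ be a power of two. There is a one-pass algorithm that $\epsilon$-estimates learnability with $O(q\log d)$ bits of memory and
$$O\big((d^2/q)^{1-1/k}+(d/q)^{k-1}\big)$$
samples. The first term dominates when $q\ge d^{1-1/(k-1)}$.

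*Proof.* Take $s=q$ and $N=\min\{d,\lceil(d^2/q)^{1-1/k}\rceil\}$, and perform the runs of Claim 4 one after another. The number of samples is $O(NL)=O(N+(d^2/(qN))^{k-1})$, which gives the stated bound. The algorithm stores two sketch seeds, the vectors $g_{j-1}$ and $g_j$, and $O(k)$ sums and counters.

To make these numbers finite, clip each sample coordinate to $[-d,d]$ and round it to a multiple of $d^{-C}$, for a large integer constant $C$. With probability $1-o(1)$ nothing is clipped. For fixed sketches, each $\hat\mu_j$ is a polynomial of degree at most $2k$ in the sample coordinates, with coefficients of total magnitude $d^{O(k)}$. Rounding therefore changes it by $o(1)$. After clearing denominators, all arithmetic is exact on integers of $O(\log d)$ bits. ∎

**Remark.** If $\mathrm{Cov}(x)=cI$ for a known $c$, then $\sigma^2=\mu_1-(\mu_2-\mu_1^2)/c$. Two moments then suffice for every constant $\epsilon$, so $O(d)$ samples and $O(\log d)$ bits are enough.

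### 3.3 Distributed and Private Estimation

**Theorem 6.** Let $\epsilon>\eta_{k+1}$. Each of the following can $\epsilon$-estimate learnability:

1. an $O(q\log d)$-bit protocol with $O(d^{2-1/(k-1)}/q)$ players, for any power of two $q\le d^{1-1/(k-1)}$;
2. an $\alpha$-private protocol with $O(d^{2-1/(k-1)}\log^2(d/\alpha)/\alpha^2)$ players.

*Proof.* Let $s$ be the largest power of two not exceeding $d^{1-1/(k-1)}$, and let $N=d$. Then $L=O(1)$. The sketches are public, and each player broadcasts the at most $q$ numbers that its sample contributes, rounded as above. This proves the first part.

For the second part take $q=1$. Each player then holds one number $\langle a,w\rangle\langle w,v\rangle$, where $a$ and $v$ are public. It clips this number to $[-\tau,\tau]$, with $\tau=C\log(d/\alpha)\|a\|\|v\|$, and adds Laplace noise of scale $2\tau/\alpha$. This is $\alpha$-private.

Enlarge each batch to $O(d\log^2(d/\alpha)/\alpha^2)$ players. Without clipping, each batch average is unbiased and has variance at most $2\|a\|^2\|v\|^2/d$. This is all that the proof of Theorem 3 uses when $N=d$. For large $C$, Gaussian tail bounds show that the clipped and unclipped executions agree with probability $1-o(1)$. ∎

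**Remark.** With $s=\Theta(d)$ and $N=d$ we have $\Gamma=O(1)$. Constantly many runs then estimate the vectors $\Sigma^je_1$ in norm. So $\tilde O(d^2)$ bits recover $\Sigma^{-1}e_1$, and hence the best predictor, to any constant accuracy.

## 4 Memory and Communication Lower Bounds

To treat both constraints together, define
$$(\bar n,\bar m)=\begin{cases}(n,\ \min\{m,d\})&\text{for an $m$-bit protocol,}\\ (\alpha^2n,\ 1)&\text{for an $\alpha$-private protocol.}\end{cases}$$
For an unconstrained estimator, set $(\bar n,\bar m)=(n,d)$.

**Theorem 7.** Let $\epsilon<\eta_k$. Every sequential protocol that $\epsilon$-estimates learnability has
$$\bar n=\Omega\big((d^2/\bar m)^{1-1/k}\big).$$

### 4.1 Background on Hermite Tensors

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. The Hermite tensor of order $r$ is the symmetric tensor
$$H_r(w)=\frac{\nabla_\xi^r\,\varphi(w-\xi)\big|_{\xi=0}}{\varphi(w)}.$$
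For $w\sim N(0,I)$ and bounded $f$, we thus have $\nabla^r_\xi\,\mathbf E f(w+\xi)|_{\xi=0}=\mathbf E[f(w)H_r(w)]$. In particular, $\mathbf E H_r(w)=0$ for $r\ge1$.

We use the following standard bounds; the second is Gaussian hypercontractivity (see [Jan97]).

**Fact 8.** Let $G$ be a tensor of order $r$ and let $X=\langle G,H_r(w)\rangle$. Then $\mathbf EX^2\le r!\,\|G\|^2$. For $p\ge2$, we also have $(\mathbf E|X|^p)^{2/p}\le(p-1)^r\,\mathbf EX^2$.

If $G$ has order $r$, we write $H_{r+o}(w)[G]$ for the tensor of order $o$ obtained by contracting $r$ slots of $H_{r+o}(w)$ with $G$.

### 4.2 What One Message Retains

The next lemma charges a factor $\bar m$ for each free slot, and only a constant for each contracted slot.

**Lemma 9.** Let $w\sim N(0,I_d)$, let $Z$ be a message about $w$, and let $Y=H_{r+o}(w)[G]$, where $G$ is fixed and $r+o\ge1$. Then
$$\mathbf E\big\|\mathbf E[Y\mid Z]\big\|^2\le C_{r,o}\,\|G\|^2\cdot\begin{cases}d^{\,o}&\text{always,}\\ m^o&\text{if $Z$ has $m$ bits,}\\ \alpha^2&\text{if $Z$ is $\alpha$-private.}\end{cases}$$

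*Proof.* For every unit tensor $K$ of order $o$, Fact 8 gives $\mathbf E\langle K,Y\rangle^2\le(r+o)!\,\|G\|^2$. Summing over a basis and applying Jensen's inequality proves the first bound.

If $Z$ is $\alpha$-private, the posterior of $w$ given $Z$ has density in $[e^{-\alpha},e^\alpha]$ with respect to the prior. Since $\mathbf EY=0$,
$$|\langle K,\mathbf E[Y\mid Z]\rangle|\le(e^\alpha-1)\,\mathbf E|\langle K,Y\rangle|.$$
Taking the supremum over unit $K$ proves the third bound.

For the second bound, write $w=(w'+w'')/\sqrt2$ with $w',w''$ independent standard Gaussians. For bounded $f$, differentiate $\mathbf Ef\big(w+(\xi'+\xi'')/\sqrt2\big)$ at zero, $r$ times in $\xi'$ and $o$ times in $\xi''$. This gives
$$\mathbf E[f(w)\,H_r(w')\otimes H_o(w'')]=2^{-(r+o)/2}\,\mathbf E[f(w)H_{r+o}(w)].$$
Apply this to $f(w)=\mathbf{Pr}[Z=z\mid w]$ and set $X=\langle G,H_r(w')\rangle$. We obtain
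$$\mathbf E[Y\mid Z]=2^{(r+o)/2}\,\mathbf E[X\,H_o(w'')\mid Z].$$

Let $K_z$ be a unit tensor in the direction of $\mathbf E[Y\mid Z=z]$, and put $X_z=\langle K_z,H_o(w'')\rangle$. By Jensen's inequality and the independence of $w'$ and $w''$,
$$\mathbf E\|\mathbf E[Y\mid Z]\|^2\le2^{r+o}\,\mathbf E[X^2X_Z^2]\le2^{r+o}\,\mathbf E[X^2]\;\mathbf E\big[\max_zX_z^2\big].$$
There are $2^m$ values of $z$, so Fact 8 gives
$$\mathbf E\max_zX_z^2\le\Big(\sum_z\mathbf E|X_z|^{2m}\Big)^{1/m}\le2\,(2m)^o\,o!\,.$$
Finally, $\mathbf EX^2\le r!\,\|G\|^2$. ∎

### 4.3 Derivatives along a Chain

Consider a sequential protocol that accepts or rejects. Let $\Phi(\xi_1,\dots,\xi_n)$ be its acceptance probability when player $t$ holds an independent sample from $N(\xi_t,I_d)$. Write $\partial_t$ for the gradient in $\xi_t$, and define the $d\times d$ matrix of differential operators
$$\mathcal L=\sum_{t=1}^n\partial_t\partial_t^\top.$$

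**Lemma 10.** Suppose that $\|a\|,\|b\|\le1$ and $\|B_j\|_{\rm op}\le1$ for all $j$. Then
$$\Big|\big(a^\top\mathcal L B_{k-1}\mathcal L\cdots B_1\mathcal L\,b\big)\Phi(0)\Big|^2\le C_k\,\bar n\,\max\{\bar n\bar m,\ d\}^{k-1}.$$

*Proof.* It suffices to prove the bound for each value of the public randomness. All expectations below are taken at $\xi=0$. Put
$$Y_t^{(r)}=\mathbf E[H_r(w_t)\mid Z_1,\dots,Z_t].$$
For $r\ge1$, this tensor has mean zero given $Z_1,\dots,Z_{t-1}$.

For a fixed transcript, the likelihood factors over the players. So the samples are independent given the transcript, and the conditional law of $w_t$ depends only on $Z_1,\dots,Z_t$. Hence
$$\partial_1^{\otimes r_1}\otimes\cdots\otimes\partial_n^{\otimes r_n}\,\Phi(0)=\mathbf E\Big[\mathbf 1_{\rm accept}\bigotimes_tY_t^{(r_t)}\Big]. \tag{3}$$

**The martingales.** Number the copies of $\mathcal L$ from right to left, and call them *links* $1,\dots,k$. Each link has a left slot and a right slot. The matrix $B_j$ joins the left slot of link $j$ to the right slot of link $j+1$. The vectors $b$ and $a$ occupy the two outer slots.

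Let $A\subseteq[k]$, and let $\iota:A\to[t]$ assign links to players. Form the tensor
$$\bigotimes_{t'\le t}Y_{t'}^{(2|\iota^{-1}(t')|)},$$
in which factor $t'$ occupies the slots of the links assigned to $t'$. Contract it with each $B_j$ for which $j,j+1\in A$, with $b$ if $1\in A$, and with $a$ if $k\in A$. Let $M_A(t)$ be the sum of the results over all $\iota$.

The tensor $M_A(t)$ has one free slot for each pair of adjacent links with exactly one member in $A$. We have $M_\emptyset(t)=1$, and $M_A(0)=0$ for $A\ne\emptyset$. By (3), the quantity in the lemma is
$$|\mathbf E[\mathbf 1_{\rm accept}M_{[k]}(n)]|^2\le V_{[k]},\qquad\text{where }V_A=\max_{t\le n}\mathbf E\|M_A(t)\|^2.$$

**One step.** Group the assignments by the set $S$ of links sent to player $t$. This gives
$$M_A(t)-M_A(t-1)=\sum_{\emptyset\ne S\subseteq A}\Delta_S,$$
where $\Delta_S$ is a contraction of $M_{A\setminus S}(t-1)\otimes Y_t^{(2|S|)}$. Each $\Delta_S$ has mean zero given the earlier messages. So $M_A$ is a martingale.

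Let $i(S)$ be the number of adjacent pairs inside $S$. Let $o(S,A)$ be the number of free slots of $M_A$ that belong to links of $S$.

Condition on $Z_1,\dots,Z_{t-1}$, and fix the indices in the free slots of $M_A$ that belong to $A\setminus S$. The corresponding slice of $\Delta_S$ equals $\mathbf E\big[H_{2|S|}(w_t)[G]\mid Z_t\big]$, which has $o(S,A)$ free slots. Here $G$ is the tensor product of:

- a slice of $M_{A\setminus S}(t-1)$, with some $B_j$ or $B_j^\top$ applied to each of its remaining slots;
- the $i(S)$ matrices $B_j$ that join two links of $S$;
- the vector $b$ if $1\in S$, and the vector $a$ if $k\in S$.

Applying $B_j$ to a slot does not increase the norm, and $\|B_j\|^2\le d$. So the sum of $\|G\|^2$ over all slices is at most $d^{\,i(S)}\|M_{A\setminus S}(t-1)\|^2$.

Under our conditioning, $G$ is fixed and $w_t$ is standard Gaussian. Lemma 9 therefore applies to each slice. Summing over slices, and then over the orthogonal martingale increments, we find
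$$V_A\le C_k\,\bar n\sum_{\emptyset\ne S\subseteq A}\bar m^{\,o(S,A)}\,d^{\,i(S)}\,V_{A\setminus S}. \tag{4}$$

**Solving the recursion.** Iterating (4) from $A=[k]$ gives a sum over ordered partitions of $[k]$. Consider a partition with $\ell$ parts.

An adjacent pair inside one part contributes a factor $d$. A pair split between two parts contributes nothing when the first of these parts is removed, since its two slots are then contracted. It contributes $\bar m$ when the second is removed.

At most $k-\ell$ of the $k-1$ adjacent pairs lie inside parts, and $\bar m\le d$. So, up to a constant depending on $k$, the partition contributes at most
$$\bar n^{\ell}\,\bar m^{\ell-1}d^{\,k-\ell}\le\bar n\max\{\bar n\bar m,d\}^{k-1}.$$
The number of ordered partitions depends only on $k$. ∎

### 4.4 Hiding a Product of Rotations

Let $J$ be a symmetric tridiagonal matrix, indexed by $0,\dots,k$, with spectrum in $[1/\kappa,1]$. Write $c_j=J_{j,j-1}$, so that $|c_j|\le1$.

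Put $D=\lfloor d/(k+1)\rfloor$, and split the first $(k+1)D$ coordinates into blocks $0,\dots,k$ of size $D$. For $D\times D$ matrices $U=(U_1,\dots,U_k)$, let $\Sigma_U$ be the symmetric block tridiagonal matrix with blocks
$$(\Sigma_U)_{jj}=J_{jj}I,\qquad(\Sigma_U)_{j,j-1}=c_jU_j.$$
Extend it by the identity on any remaining coordinates.

Suppose that every $U_j\in SO(D)$. Set $O_0=I$ and $O_j=U_j\cdots U_1$. On the blocks, $\Sigma_U$ is the conjugate of $J\otimes I$ by $\mathrm{diag}(O_0,\dots,O_k)$. Hence $\Sigma_U\in\mathcal S_\kappa$, and for every function $f$,
$$f(\Sigma_U)_{ij}=f(J)_{ij}\,O_iO_j^\top. \tag{5}$$

Fix orthonormal $e,e'\in\mathbb R^D$ and let $v(\theta)=e\cos\theta+e'\sin\theta$. The prior $\mathcal P_\theta$ draws $U_2,\dots,U_k$ independently from Haar measure on $SO(D)$. It then draws $U_1$ uniformly among the rotations for which $U_k\cdots U_1e=v(\theta)$.

Let $F(U)$ be the acceptance probability of a protocol on samples from $N(0,\Sigma_U)$, and let $\psi(\theta)=\mathbf E_{U\sim\mathcal P_\theta}F(U)$.

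**Theorem 11.** There is $c=c(k,\kappa)>0$ with the following property. If $\bar n\le c\,(d^2/\bar m)^{1-1/k}$, then $|\psi(\theta)-\psi(\theta')|\le1/10$ for all $\theta,\theta'\in[0,\pi]$.

*Proof.* The function $F$ is smooth on the open set of matrix tuples with $\Sigma_U\succ0$. Let $\nabla_j$ be the matrix of partial derivatives in the entries of $U_j$, and put
$$\mathcal D_j=\nabla_jU_j^\top-U_j\nabla_j^\top.$$
In this formula, and in the products of such operators below, the matrices $U_j$ are coefficients: derivatives act only on $F$. For vectors $g,g'$, the derivative at $\tau=0$ along the curve
$$U_j\mapsto\exp\big(\tau(gg'^\top-g'g^\top)\big)U_j$$
is the operator $g^\top\mathcal D_jg'$.

**Differentiating the prior.** Fix $\theta$. Define
$$v_k=v(\theta),\quad h_k=v'(\theta),\quad v_{j-1}=U_j^\top v_j,\quad h_{j-1}=U_j^\top h_j.$$
Each pair $v_j,h_j$ is orthonormal, and $v_0=e$. Multiplying $U_1$ on the left by $\exp(\tau(h_1v_1^\top-v_1h_1^\top))$ transforms $\mathcal P_\theta$ into $\mathcal P_{\theta+\tau}$. Therefore
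$$\psi'(\theta)=\mathbf E\langle h_1,G_1\rangle,\qquad\text{where }G_1=(\mathcal D_1F)v_1.$$

**Integrating by parts.** Condition on the path $v_0,\dots,v_k$. The rotations are then independent, and $U_j$ is uniform on $\{O\in SO(D):Ov_{j-1}=v_j\}$. Let $P_j=I-v_jv_j^\top$. For $j\ge2$, define the vector-valued function
$$G_j=\frac1{D-2}\,\mathcal D_jP_jU_jG_{j-1}.$$
With the path fixed, $G_{j-1}$ depends on $U_j$ only through derivatives of $F$. We claim that
$$\mathbf E\langle h_{j-1},G_{j-1}\rangle=\mathbf E\langle h_j,G_j\rangle. \tag{6}$$

To prove this, condition also on all rotations other than $U_j$. This fixes $h_j$. Let $u_1,\dots,u_{D-1}$ be an orthonormal basis of $v_j^\perp$, and set $X_i=h_ju_i^\top-u_ih_j^\top$.

Since $X_iv_j=0$, left multiplication by $\exp(\tau X_i)$ preserves the conditional law of $U_j$. So the derivative of $u_i^\top U_jG_{j-1}$ along this flow has mean zero:
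$$0=\mathbf E\big[u_i^\top X_iU_jG_{j-1}\big]+\mathbf E\big[u_i^\top U_j\,(h_j^\top\mathcal D_ju_i)\,G_{j-1}\big].$$
Now sum over $i$, using $\sum_iu_i^\top X_i=-(D-2)h_j^\top$ and $\sum_iu_iu_i^\top=P_j$. This gives $\mathbf E[h_j^\top U_jG_{j-1}]=\mathbf E[h_j^\top G_j]$, which is (6).

Applying (6) for $j=2,\dots,k$ yields
$$\psi'(\theta)=(D-2)^{-(k-1)}\;\mathbf E\Big[\big(h_k^\top\,\mathcal D_kP_kU_k\,\mathcal D_{k-1}\cdots P_2U_2\,\mathcal D_1v_1\big)F\Big]. \tag{7}$$

**Bounding the integrand.** We bound the integrand of (7) for every fixed $U$. Extend $F$ by giving sample $t$ a mean $\xi_t$.

The Gaussian density satisfies the heat equation: varying the two symmetric off-diagonal covariance entries $(a,b)$ and $(b,a)$ together has the same effect as differentiating in coordinates $a$ and $b$ of the mean. Writing $E_j:\mathbb R^d\to\mathbb R^D$ for the restriction to block $j$, we get
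$$\nabla_jF=c_jE_j\,\mathcal L\,E_{j-1}^\top F.$$
This identity holds for all $U$ and $\xi$, so it can be iterated. In (7) we may thus replace $\mathcal D_j$ by
$$c_j\big(E_j\mathcal LE_{j-1}^\top U_j^\top-U_jE_{j-1}\mathcal LE_j^\top\big).$$
The integrand becomes a sum of $2^k$ terms of the form $(a^\top\mathcal LB_{k-1}\cdots B_1\mathcal Lb)F$, evaluated at $\xi=0$, with $\|a\|,\|b\|,\|B_j\|_{\rm op}\le1$.

Finally, write each sample as $\Sigma_U^{1/2}$ times a Gaussian with identity covariance. The protocol becomes a protocol on these Gaussians, with the same constraint. Each of the $2k$ gradients acquires a factor $\Sigma_U^{-1/2}$, of operator norm at most $\sqrt\kappa$. Lemma 10 now gives
$$|\psi'(\theta)|^2\le C_{k,\kappa}\,\frac{\bar n\max\{\bar n\bar m,d\}^{k-1}}{d^{\,2k-2}}.$$

Suppose that $\bar n\le c\,(d^2/\bar m)^{1-1/k}$ with $c\le1$. Then $\bar n^k\bar m^{k-1}\le c\,d^{2k-2}$. Also $\bar n\le c\,d^{2-2/k}\le c\,d^{k-1}$, since $k\ge2$. Hence $|\psi'(\theta)|^2\le C_{k,\kappa}\,c$. Choosing $c$ small and integrating in $\theta$ finishes the proof. ∎

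### 4.5 The Lower Bound for Learnability

It remains to choose $J$ so that $\sigma^2$ is sensitive to $\theta$.

**Lemma 12.** Let $\lambda_0<\dots<\lambda_k$ lie in $[1/\kappa,1]$. There are positive weights $\omega_i$ summing to one, and a symmetric tridiagonal $J$ with spectrum $\{\lambda_i\}$, such that for every $f$,
$$f(J)_{00}=f(J)_{kk}=\sum_i\omega_if(\lambda_i),\qquad f(J)_{k0}=\sum_i(-1)^i\omega_if(\lambda_i).$$
The last sum vanishes when $f$ is a polynomial of degree less than $k$.

*Proof.* Take $\omega_i\propto\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. The alternating sum is then a multiple of the $k$-th divided difference of $f$, so it vanishes on polynomials of degree less than $k$.

Consequently, the orthonormal polynomials of $L^2(\omega)$ can be chosen to begin with the constant $1$ and end with the function $\lambda_i\mapsto(-1)^i$. Let $J$ be the matrix of multiplication by $\lambda$ in this basis. It is tridiagonal by the three-term recurrence, and the displayed formulas are its matrix elements. ∎

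Let $e^{(j)}\in\mathbb R^d$ be the copy of $e$ in block $j$, and put $u=(e^{(0)}+e^{(k)})/\sqrt2$. By (5) and Lemma 12, every $U$ in the support of $\mathcal P_\theta$ satisfies
$$u^\top f(\Sigma_U)u=\sum_i\omega_i\big(1+(-1)^i\cos\theta\big)f(\lambda_i). \tag{8}$$

*Proof of Theorem 7.* Apply Lemma 12 to the points of Fact 2. Make a fixed orthogonal change of coordinates so that $u$ is the label direction. This preserves $\mathcal S_\kappa$ and the constraint on the protocol.

By Fact 2, $1/\lambda_i=p_k(\lambda_i)/(1-(-1)^i\eta_k)$. In (8), only even $i$ contribute at $\theta=0$, and only odd $i$ contribute at $\theta=\pi$. The alternating sum of $p_k$ vanishes. So, with $\rho=\sum_i\omega_ip_k(\lambda_i)>0$, taking $f(\lambda)=1/\lambda$ gives
$$\sigma^2=\frac{1-\eta_k}{\rho}\ \text{ under }\mathcal P_0,\qquad \sigma^2=\frac{1+\eta_k}{\rho}\ \text{ under }\mathcal P_\pi. \tag{9}$$

Since $\epsilon<\eta_k$, we have $(1+\epsilon)(1-\eta_k)<(1-\epsilon)(1+\eta_k)$. Thresholding an $\epsilon$-estimate therefore gives a test with $|\psi(0)-\psi(\pi)|\ge1/3$. By Theorem 11, $\bar n>c\,(d^2/\bar m)^{1-1/k}$. ∎

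**Corollary 13.** Let $\eta_{k+1}<\epsilon<\eta_k$. A one-pass algorithm that $\epsilon$-estimates learnability from $O(d)$ samples needs $\Omega(d^{1-1/(k-1)})$ bits of memory, and $O(d^{1-1/(k-1)}\log d)$ bits suffice.

*Proof.* Put $n=O(d)$ in Theorem 7, and $q=\Theta(d^{1-1/(k-1)})$ in Theorem 5. ∎

## 5 Other Functionals of the Covariance

### 5.1 Regression Coefficients and Conditional Independence

Let $\Theta=\Sigma^{-1}$. When the first coordinate is regressed on all the others, the coefficient of the second is $-\Theta_{12}/\Theta_{11}$. The partial correlation of the two coordinates is $-\Theta_{12}/\sqrt{\Theta_{11}\Theta_{22}}$. It vanishes exactly when they are independent given the rest.

**Corollary 14.** Over $\Sigma\in\mathcal S_\kappa$, with success probability $2/3$, each of the following requires $\bar n=\Omega((d^2/\bar m)^{1-1/k})$:

1. estimating this regression coefficient to additive error $\epsilon<\eta_k$;
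2. distinguishing conditional independence from partial correlation of magnitude at least $\eta_k$.

*Proof.* Use the same $J$ as in Theorem 7, now with $e^{(0)}$ and $e^{(k)}$ as the first two coordinate directions. By (8) and (9),
$$(J^{-1})_{00}=(J^{-1})_{kk}=\frac{\rho}{1-\eta_k^2},\qquad(J^{-1})_{k0}=\frac{\rho\,\eta_k}{1-\eta_k^2}.$$
By (5), the coefficient and the partial correlation both equal $-\eta_k\cos\theta$ under $\mathcal P_\theta$. Apply Theorem 11 to the angles $0,\pi$ for the first task and to $0,\pi/2$ for the second. ∎

### 5.2 General Matrix Functions

For continuous $f$ on $[1/\kappa,1]$, let $\mathcal E_j(f)$ be its uniform distance from the polynomials of degree at most $j$.

**Corollary 15.** Suppose that $\mathcal E_k(f)<\epsilon<\mathcal E_{k-1}(f)$. Then all bounds in Table 1 hold for estimating $e_1^\top f(\Sigma)e_1$ to additive error $\epsilon$, with constants that may also depend on $f$.

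*Proof.* For the upper bounds, estimate $e_1^\top p(\Sigma)e_1$, where $p$ is the best approximation to $f$ of degree at most $k$. As in Claim 4, a small constant error in each moment suffices.

For the lower bounds, let $p$ be the best approximation of degree at most $k-1$. By Chebyshev's alternation theorem, there are $k+1$ points at which $f-p$ alternates between $\pm\mathcal E_{k-1}(f)$. Lemma 12, applied to these points, gives $|f(J)_{k0}|=\mathcal E_{k-1}(f)$. By (8), the target values at $\theta=0$ and $\theta=\pi$ differ by more than $2\epsilon$. Theorem 11 applies as before. ∎

## 6 Conclusions and Future Directions

When the covariance is unknown, estimating learnability accurately from $O(d)$ samples takes nearly as much memory as storing the predictor. We have found the tradeoff up to logarithmic factors in this regime. Several questions remain.

**Superlinear Sample Sizes.** For $k\ge3$, the least total communication lies between $\Omega(d^{2-2/k})$ and $\tilde O(d^{2-1/(k-1)})$. Our argument does not use the fact that measuring one direction more than about $d$ times reveals little new information about the rotations. The gap for streaming algorithms with small memory is larger, since our lower bound allows the algorithm to consult all of its past states.

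**Multiple Passes.** Lemma 10 uses the independence of each sample from all earlier messages. This fails when a sample can be revisited. Does a similar bound hold with $m$ replaced by the product of the memory and the number of passes?

**Growing Degree.** We have kept $\epsilon$ and $\kappa$ fixed. Determining the tradeoff when $k$ grows with $d$, or exactly at the thresholds $\epsilon=\eta_k$, would require a finer analysis.

## References

- [AA15] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
- [ACT20] J. Acharya, C. Canonne and H. Tyagi. Distributed signal detection under communication constraints. COLT 2020.
- [BGMNW16] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
- [BHÖ20] L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
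- [BS21] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.
- [CCF02] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
- [DGKR19] I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. COLT 2019.
- [Dic14] L. Dicker. Variance estimation in high-dimensional linear models. Biometrika, 2014.
- [DS18] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT 2018.
- [Ent26] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.
- [MS24] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. STOC 2024.
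- [MST27] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- [SD15] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT 2015.
- [SSV19] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC 2019.
- [SSW21] A. Sherstov, A. Storozhenko and P. Wu. An optimal separation of randomized and quantum query complexity. STOC 2021.
- [SVZ23] B. Szabó, L. Vuursteen and H. van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. Annals of Statistics, 2023.
- [Tal20] A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS 2020.
- [VG18] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli, 2018.
- [Z+26] H. Zhao et al. Exponential quantum advantage in processing massive classical data. Preprint, 2026.
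- [ZDJW13] Y. Zhang, J. Duchi, M. Jordan and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS 2013.
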